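# Loss systems in a random environment with general service times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single FCFS server interacts with a countable random environment. Departures trigger jumps of the environment, and some environment states freeze the queue, so that arriving customers are lost. For exponential service, Krenzler and Daduna characterized when such a system has a product form steady state. We extend the characterization to every service distribution on $(0,\infty)$ with finite mean, keeping their assumptions of irreducibility and non-explosion.

Suppose first that no parameter depends on the queue length. Then there is a steady state with independent queue length and environment exactly when three conditions hold: the load is below one, the environment equation of Krenzler and Daduna has a stochastic solution, and either service is exponential or this solution satisfies an explicit balance condition.

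When the parameters depend on the queue length, the corresponding conditions characterize a stronger product form, which involves the residual service request. For exponential service this gives back the known theorems. An example shows that with state dependent rates the conditions are no longer necessary for independence alone. We apply the results to inventory, maintenance and tandem models.

## 1 Introduction

A product form steady state reduces the analysis of a system with interacting parts to the analysis of each part alone. The classical instances are networks of queues. The phenomenon also occurs when a queue interacts with an object of another kind, as in the following two examples.

**Introductory example (i): A server with an inventory.** Each service consumes one item, and stock is reordered when it falls to a level $r$. During a stock-out the server rests and arrivals are lost [SSDKS].

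**Introductory example (ii): A server that wears out.** The failure rate depends on the number of services since the last repair or maintenance. Arrivals are lost while the server is down [KD13, Section 3.5].

Krenzler and Daduna [KD13, KD15] identified the common structure. An environment moves with a generator $V$ and jumps with a stochastic matrix $R$ at each departure. Outside a set $K_W$ of working states it freezes the queue. Their main theorem [KD13, Theorem 2.5] treats exponential service with arrival rates $\lambda(n)$ and service rates $\mu(n)$. The system is ergodic with product form if and only if the summability condition of the birth-death process holds and one stochastic vector $\theta$ solves
$$\theta\big(\lambda(n)I_W(R-I)+V\big)=0\qquad\text{for all }n\ge 0. \tag{1.1}$$
Here $I_W$ is the diagonal indicator matrix of $K_W$. Otten, Krenzler, Daduna and Kruse [OKDK, Theorem 3.1] extended this to matrices $V_n,R_n$ that depend on the queue length, again for exponential service.

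For other service distributions, [KD13, Sections 5.2 and 5.3] gives two results on the chain embedded at departures. Product form fails for one $M/D/1$ inventory model. It holds for finite environments that do not move on their own in working states. We know of no necessary and sufficient condition beyond exponential service.

This paper gives such conditions in continuous time, for irreducible and non-explosive systems. The environment is countable, and its rates may be unbounded. One new notion is needed: $\theta$ is *$V$-balanced* if it dominates a nonnegative solution of $\eta V=0$ that agrees with $\theta$ on $K_W$.

In Section 2.2 all rates may depend on the queue length. Theorem 2.3 characterizes a *strong* product form, in which the environment, while working, is also independent of the residual service request. For exponential service this is the ordinary product form, so the theorem contains the two characterizations above. For every other service distribution, balance is exactly the additional requirement.

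Our main result, Theorem 2.8 in Section 2.3, concerns parameters that do not depend on the queue length. It shows that independence of queue length and environment already forces the strong product form. Thus, if one unbalanced environment is independent of the queue length, then service is exponential. This does not follow by inserting a product into the balance equations, because the hypothesis says nothing about the residual request. We first use Wiener's lemma to recover the law of the environment at departures. We then show that the environment is balanced or the renewal measure of the service distribution has constant density.

Example 2.10 shows that Theorem 2.8 does not extend to general state dependent rates. Section 3 contains applications. For instance, in example (i) with constant rates, load below one and exponential lead times, product form holds exactly when service is exponential or $r=0$. Section 4 collects auxiliary lemmata.

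**Related work:** Product forms for Markovian queues in other interactive environments are found in [KDO, PSBS, PSS]. Necessary and sufficient conditions for the full state of a Markov network to factorize are given in [CMST], and Theorem 2.3 is of that type. Theorem 2.8 is closer in spirit to the characterization of $M/G/1$ queues with renewal output [DFM], but it assumes nothing about the law of the departure process.

We borrow several tools. Skipping the blocked periods is an idea from [SAH] and [KD13]. The recursion for the queue without environment is a form of Kerner's recursion [Ke]; see also [OAH]. Lemma 4.1 is a version of the known correspondence between a piecewise deterministic process and its jump chain [Co]. Lemma 4.3 rests on a theorem of Lau and Rao [LR].

**Notations and conventions:**

- Vectors are row vectors, and matrices and operators act from the right. The column of ones is $\mathbf e$, and $\|\cdot\|$ is the $\ell^1$ norm.
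- An equation containing $yV$, with $y\ge0$ and a generator $V$, is read coordinatewise. It includes the convergence of the series $\sum_{m\ne k}y(m)v(m,k)$.
- For a finite measure $m$ on $(0,\infty)$ we write $\hat m(s)=\int e^{-sx}\,m(dx)$.
- A *$V$-chain* is the minimal Markov jump process with generator $V$.

## 2 The model with general service requests

### 2.1 The $M/G/1/\infty$ model

The system is given by the following data:

- a countable set $K$, split into working states $K_W\neq\emptyset$ and blocking states $K_B$;
- arrival rates $\lambda(n)>0$ for $n\ge0$, and service speeds $\mu(n)>0$ for $n\ge1$;
- generators $V_n=(v_n(k,m))$ on $K$ for $n\ge0$, with finite entries and zero row sums;
- stochastic matrices $R_n$ on $K$ for $n\ge1$;
- a distribution $B$ on $(0,\infty)$ with finite mean $b$.

Put $\beta=\hat B$ and $\bar B(x)=B((x,\infty))$.

The state is $Z=(X,L,Y)$. Here $X$ is the number of customers, $Y$ is the environment, and $L$ is the residual request of the first customer, with $L=0$ if $X=0$. A customer who reaches the head of the line immediately draws an independent request from $B$. While $X=n$ and $Y=k$, the process moves as follows.

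**1)** If $k\in K_W$, customers arrive at rate $\lambda(n)$. If also $n\ge1$, then $L$ decreases at speed $\mu(n)$. When $L$ reaches $0$ the customer departs, and the environment jumps to $m$ with probability $R_n(k,m)$.

**2)** If $k\in K_B$, then $X$ and $L$ stay constant.

**3)** In both cases the environment jumps to $m\neq k$ at rate $v_n(k,m)$.

As in [KD13], we assume throughout that $Z$ is **non-explosive and irreducible**. Irreducible means that, from every initial state, $(X,Y)$ visits every pair $(n,k)$ with positive probability.

Fix $k_0\in K_W$, put $o=(0,0,k_0)$, and let $T$ be the first return time to $o$. The state $o$ is accessible from everywhere. By standard regeneration theory [As, Chapters VI and VII], $Z$ has a stationary distribution if and only if $\mathbb E_oT<\infty$. We then call $Z$ *ergodic*. Its stationary distribution is unique and is given by
$$\pi(\cdot)=\frac1{\mathbb E_oT}\,\mathbb E_o\int_0^T1_{[Z(t)\in\,\cdot\,]}\,dt .$$

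For $n\geq 1$ we write $\pi_n(dx)$ for the vector with entries $\pi(n,dx,k)$. For $n\ge 0$ we write $\pi_n$ for the vector with entries $\pi(n,k)=\pi(X=n,Y=k)$. These entries are positive.

Let $d_n(k)$ be the expected number of departures from $(X,Y)=(n,k)$ in a cycle, divided by $\mathbb E_oT$. The vector $d_n$ vanishes on $K_B$. A cycle contains as many departures from level $n+1$ as admitted arrivals at level $n$, so
$$d_{n+1}\mathbf e=\lambda(n)\,\pi_nI_W\mathbf e. \tag{2.1}$$

With the convention $\hat\pi_0(s)=\beta(s)\pi_0$, the global balance equations are
$$\pi_0\big(V_0-\lambda(0)I_W\big)+d_1R_1=0 \tag{2.2}$$
and, for $n\ge1$ and $s\ge0$,
$$\hat\pi_n(s)\big(V_n+(\mu(n)s-\lambda(n))I_W\big)+\lambda(n-1)\hat\pi_{n-1}(s)I_W+\beta(s)\,d_{n+1}R_{n+1}=d_n. \tag{2.3}$$
Lemma 4.1 shows that they characterize $\pi$, without any bound on the rates.

The *isolated queue* is the system in which $K$ is a single working state. To describe its steady state, put $\kappa_n=\lambda(n)/\mu(n)$, $c_0=1$ and $m_0=B$. For $n\ge1$ define numbers $c_n>0$ and measures $m_n$ on $(0,\infty)$ by
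$$c_n=\frac{\lambda(n-1)\big(c_{n-1}-\hat m_{n-1}(\kappa_n)\big)}{\lambda(n)\beta(\kappa_n)}, \tag{2.4}$$
$$m_n((x,\infty))=\frac1{\mu(n)}\int_0^\infty e^{-\kappa_ny}\,j_n((x+y,\infty))\,dy,\qquad j_n=\lambda(n-1)m_{n-1}+\lambda(n)c_nB. \tag{2.5}$$
Given $c_0$ and $m_0$, these are the only solution of
$$(\mu(n)s-\lambda(n))\hat m_n(s)+\lambda(n-1)\hat m_{n-1}(s)+\lambda(n)c_n\beta(s)=\lambda(n-1)c_{n-1},\qquad n\ge1,\ s\ge0. \tag{2.6}$$
Indeed, (2.6) at $s=\kappa_n$ is (2.4). For other $s$ it then says $\hat m_n(s)=(\hat j_n(s)-\hat j_n(\kappa_n))/(\lambda(n)-\mu(n)s)$, which is the transform of (2.5). Setting $s=0$ shows inductively that $m_n$ has mass $c_n$.

Put $C=\sum_{n\ge0}c_n$. If $C<\infty$, put
$$\xi(n)=c_n/C,\qquad \sigma_n=m_n/C.$$
If $B$ is exponential, substitution in (2.6) gives $m_n=c_nB$ and $c_n=\prod_{i=0}^{n-1}\big(b\lambda(i)/\mu(i+1)\big)$.

### 2.2 Steady state distribution

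**Definition 2.1.** The distribution $\pi$ has *product form* if $X$ and $Y$ are independent under $\pi$. It has *strong product form* if, in addition, $(X,L)$ and $Y$ are conditionally independent given $Y\in K_W$.

**Definition 2.2.** Let $V$ be a generator on $K$. A stochastic vector $\theta$ is *$V$-balanced* if there is a vector $\eta$ with
$$0\le\eta\le\theta,\qquad \eta I_W=\theta I_W,\qquad \eta V=0 .$$

As in [KD13, OKDK], put
$$\tilde Q(n)=\lambda(n)I_W(R_{n+1}-I)+V_n,\qquad n\ge0 .$$

**Theorem 2.3.** *For a stochastic vector $\theta$ on $K$ the following are equivalent.*

*(i) $Z$ is ergodic, $\pi$ has strong product form, and $Y$ has distribution $\theta$ under $\pi$.*

*(ii) We have $C<\infty$ and*
$$\theta\tilde Q(n)=0\qquad\text{for all }n\ge0. \tag{2.7}$$
*Moreover, $B$ is exponential or $\theta$ is $V_n$-balanced for every $n\ge1$.*

*In this case $\pi(n,k)=\xi(n)\theta(k)$ for all $n$ and $k$, and $\pi(n,dx,k)=\sigma_n(dx)\theta(k)$ for $n\ge1$ and $k\in K_W$.*

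We comment on the two definitions before giving the proof.

**Remark 2.4.** Let $B$ be exponential and start $Z$ in $o$. By lack of memory, given the past of $(X,Y)$, the residual $L(t)$ has law $B$ whenever $X(t)\ge1$. Hence $\pi(n,dx,k)=\pi(n,k)B(dx)$ for $n\geq 1$, and the two product forms coincide. With $b=1$, Theorem 2.3 is then the equivalence in [OKDK, Theorem 3.1]. If also $V_n=V$ and $R_n=R$, it is the equivalence in [KD13, Theorem 2.5].

**Remark 2.5.** Balance always holds if $\theta V=0$: take $\eta=\theta$. It also holds if the rows of $V$ indexed by $K_W$ vanish: take $\eta=\theta I_W$. The second case is the assumption on the environment in [KD13, Section 5.3].

Now let $K$ be finite, let $\theta$ solve (2.7), and write $V=V_n$ in blocks. By irreducibility $V_{BB}$ is invertible, with $-V_{BB}^{-1}\ge0$. The only candidate for $\eta$ has $\eta_B=-\theta_WV_{WB}V_{BB}^{-1}$, and (2.7) gives $\eta_B\le\theta_B$. So balance is the linear condition
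$$\theta_W\big(V_{WW}-V_{WB}V_{BB}^{-1}V_{BW}\big)=0 .$$
It says that $\theta_W$ is invariant for the environment run without departures and watched only in working states.

*Proof of Theorem 2.3.* Both directions use one computation. Suppose $C<\infty$. Let $\eta_n$, $n\geq 1$, be vectors with $0\le\eta_n\le\theta$ and $\eta_nI_W=\theta I_W$. Consider
$$\pi_0=\xi(0)\theta,\qquad \pi_n(dx)=\sigma_n(dx)\,\eta_n+\xi(n)B(dx)\,(\theta-\eta_n),\qquad d_n=\lambda(n-1)\xi(n-1)\,\theta I_W . \tag{2.8}$$
Then $\hat\pi_n(s)I_W=\hat\sigma_n(s)\theta I_W$ for all $n\ge0$. By (2.6), the left side of (2.3) minus its right side equals
$$\hat\pi_n(s)V_n+\beta(s)\lambda(n)\xi(n)\,\theta I_W(R_{n+1}-I).$$
Therefore (2.2) and (2.3) become
$$\theta\tilde Q(0)=0,\qquad \xi(n)\beta(s)\,\theta\tilde Q(n)+\big(\hat\sigma_n(s)-\xi(n)\beta(s)\big)\,\eta_nV_n=0\quad(n\ge1,\ s\ge0). \tag{2.9}$$
The rearrangement is legitimate whenever the series in $\theta V_n$ converge, since $0\le\eta_n\le\theta$. This convergence follows from (2.7), and it also follows from (2.3) at $s=0$.

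**(ii) $\Rightarrow$ (i).** If $B$ is exponential, take $\eta_n=\theta$. Then $\hat\sigma_n=\xi(n)\beta$, so (2.9) holds. Otherwise take $\eta_n$ from Definition 2.2, and (2.9) holds again. By Lemma 4.1, $Z$ is ergodic with stationary distribution (2.8). This distribution has all the stated properties.

**(i) $\Rightarrow$ (ii).** By Lemma 4.2(a), $C<\infty$, and given $Y\in K_W$ the pair $(X,L)$ has the stationary law of the isolated queue. The strong product form therefore gives
$$\pi_n=\xi(n)\theta\quad(n\ge0),\qquad \pi_n(dx)I_W=\sigma_n(dx)\,\theta I_W\quad(n\ge1).$$

Let $s\to\infty$ in (2.3). All measures involved live on $(0,\infty)$, so dominated convergence gives
$$d_n(k)=\lim_{s\to\infty}\mu(n)s\,\hat\sigma_n(s)\,\theta(k),\qquad k\in K_W .$$
Thus $d_n$ is a multiple of $\theta I_W$. By (2.1) the factor is $\lambda(n-1)\xi(n-1)$.

Let $N_n$ be the matrix of mean sojourn times in blocked periods from Lemma 4.2. Part (b) of that lemma now yields $\pi_n(dx)=\sigma_n(dx)\eta_n+\xi(n)B(dx)\zeta_n$, with the nonnegative vectors
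$$\eta_n=\theta I_W+\theta I_WV_nN_n,\qquad \zeta_n=\lambda(n)\,\theta I_WR_{n+1}N_n .$$
Taking total masses gives $\eta_n+\zeta_n=\theta$. Hence $\pi$ and the $d_n$ have the form (2.8), and (2.9) holds.

At $s=0$, (2.9) gives (2.7). What remains of (2.9) is $(\hat\sigma_n(s)-\xi(n)\beta(s))\,\eta_nV_n=0$. If $B$ is not exponential, then $\sigma_n\ne\xi(n)B$ for every $n\ge1$, by Lemma 4.3. Hence $\eta_nV_n=0$ for every $n\ge1$. $\square$

**Corollary 2.6.** *Let $V_n=V$ and $R_n=R$ for all $n$, and suppose that $\lambda(\cdot)$ is not constant. Then, for every $B$, the process $Z$ is ergodic with strong product form if and only if $C<\infty$ and (1.1) has a stochastic solution.*

*Proof.* Two equations in (1.1) with different values of $\lambda(n)$ give $\theta V=0$. So $\theta$ is balanced by Remark 2.5. $\square$

**Corollary 2.7.** *Suppose that condition (ii) of Theorem 2.3 holds, with $\lambda(n)=\lambda$ and $R_n=R$ for all $n$. Then the Markov chain $(X,Y)$ observed just after departures has the stationary distribution*
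$$\xi(n)\,\frac{(\theta I_WR)(k)}{\theta I_W\mathbf e}.$$

*Proof.* The long-run frequency of $(n,k)$ in this chain is $(d_{n+1}R)(k)/\sum_jd_j\mathbf e$. By (2.8) this is the displayed expression. The frequencies sum to one, so they form a stationary distribution. $\square$

### 2.3 Systems with constant parameters

We now show that, for constant parameters, the same conditions are necessary for ordinary product form.

**Theorem 2.8.** *Let $\lambda(n)=\lambda$, $\mu(n)=\mu$, $V_n=V$ and $R_n=R$ for all $n$, and put $\rho=\lambda b/\mu$. The following are equivalent.*

*(i) $Z$ is ergodic, and $X$ and $Y$ are independent under $\pi$.*

*(ii) $Z$ is ergodic, and under $\pi$ the variables $X$ and $Y$ are conditionally independent given $Y\in K_W$.*

*(iii) We have $\rho<1$, and there is a stochastic solution $\theta$ of*
$$\theta\big(\lambda I_W(R-I)+V\big)=0 \tag{2.10}$$
*such that $B$ is exponential or $\theta$ is $V$-balanced.*

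*In this case $\pi$ has strong product form, and $\pi(n,k)=\xi(n)\theta(k)$. Here $\xi$ is the stationary queue length distribution of the ordinary $M/G/1$ queue.*

*Proof.* The isolated queue is the ordinary $M/G/1$ queue, which is ergodic exactly when $\rho<1$. By (2.6) and Lemmata 4.1 and 4.2(a), applied to that queue, this is equivalent to $C<\infty$.

So Theorem 2.3 gives (iii) $\Rightarrow$ (i) and the final assertion. The implication (i) $\Rightarrow$ (ii) is immediate. Assume (ii). By Theorem 2.3 it suffices to prove that $\pi$ has strong product form. After rescaling the requests we may assume $\mu=1$.

**Step 1: Deleting the blocked periods.** From any initial state $k$, the $V$-chain almost surely spends infinite time in $K_W$. Otherwise $Z$, started in $(0,0,k)$, would with positive probability explode or never admit a customer. This contradicts the standing assumptions and ergodicity.

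Deleting the time spent in $K_B$ therefore turns the $V$-chain into a non-explosive jump process on $K_W$. Let $(P_t)$ be its transition semigroup. It is a strongly continuous contraction semigroup on $\ell^1(K_W)$. Denote its generator by $A$ and its resolvent by
$$G(s)=(sI-A)^{-1}=\int_0^\infty e^{-st}P_t\,dt,\qquad s>0 .$$
For $k\in K_W$, let $R^*(k,\cdot)$ be the law of the first working state of a $V$-chain with initial law $R(k,\cdot)$. Then $R^*$ is a stochastic matrix on $K_W$.

In Steps 1 to 3 we restrict $\pi_n$ and $d_n$ to $K_W$ and divide them by $w=\pi(Y\in K_W)$, keeping the same symbols. By (ii) and Lemma 4.2(a),
$$\pi_n=\xi(n)\vartheta$$
for a stochastic vector $\vartheta$ on $K_W$. By (2.1), $\sum_n\|d_n\|=\lambda$.

Per unit of working time, services start at level $n\ge1$ with the rate vector
$$a_n=d_{n+1}R^*+1_{[n=1]}\lambda\pi_0 .$$
Cut the path at those arrivals which find the system in $o$. The resulting cycles have finite mean and consist of complete services and complete idle periods. Within each service or idle period, measured in working time, the environment follows $(P_t)$ independently of the request and of the Poisson arrivals. Summing expected contributions over a cycle gives $\pi_0=d_1R^*G(\lambda)$ and, for $n\ge1$ and $x\ge0$,
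$$\pi_n((x,\infty))=\sum_{i=1}^n a_i\int_0^\infty e^{-\lambda t}\frac{(\lambda t)^{n-i}}{(n-i)!}\,\bar B(t+x)\,P_t\,dt, \tag{2.11}$$
$$d_n=\sum_{i=1}^n a_i\int e^{-\lambda t}\frac{(\lambda t)^{n-i}}{(n-i)!}\,P_t\,B(dt). \tag{2.12}$$
The formula for $\pi_0$ shows that $\vartheta$ lies in the domain of $A$, and that
$$d_1R^*=\xi(0)\,\vartheta(\lambda I-A). \tag{2.13}$$

For $0\le z<1$ put $s=\lambda(1-z)$ and
$$\Xi(z)=\sum_{n\ge0}\xi(n)z^n,\qquad D(z)=\sum_{n\ge0}d_{n+1}z^n,\qquad a(z)=\sum_{n\ge1}a_nz^n,\qquad F(s)=\int e^{-st}P_t\,B(dt).$$
The semigroup property gives $\int_0^\infty e^{-st}\bar B(t)P_t\,dt=(I-F(s))G(s)$. Hence (2.12), and (2.11) at $x=0$, become
$$zD(z)=a(z)F(s),\qquad \big(\Xi(z)-\xi(0)\big)\,\vartheta(sI-A)=a(z)-zD(z). \tag{2.14}$$
By (2.13) and the definition of $a_n$, we have $a(z)=D(z)R^*-\xi(0)\vartheta(sI-A)$. Inserting this in the second equation of (2.14) yields
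$$\Xi(z)\,\vartheta(sI-A)=D(z)(R^*-zI). \tag{2.15}$$

**Step 2: The environment at departures.** By Lemma 4.4, $1/\Xi$ is a power series with absolutely summable coefficients. Therefore
$$D(z)/\Xi(z)=\sum_{n\ge0}f_nz^n\qquad\text{with}\qquad\sum_{n\ge0}\|f_n\|<\infty .$$
Divide (2.15) by $\Xi(z)$ and compare coefficients:
$$f_0R^*=\vartheta(\lambda I-A),\qquad f_1R^*-f_0=-\lambda\vartheta,\qquad f_nR^*=f_{n-1}\quad(n\ge2).$$
Since $R^*$ is a contraction, $\|f_1\|\le\|f_2\|\le\cdots$. These norms are summable, so $f_n=0$ for all $n\ge1$. It follows that $f_0=\lambda\vartheta$, and hence
$$d_{n+1}=\lambda\xi(n)\vartheta\quad(n\ge0),\qquad \lambda\vartheta R^*=\vartheta(\lambda I-A). \tag{2.16}$$

**Step 3: Either $\vartheta$ is invariant for $(P_t)$, or $B$ is exponential.** Let $U=\sum_{j\ge1}B^{*j}$ be the renewal measure of $B$, and put $p(t)=\vartheta P_t$. Since $\vartheta$ lies in the domain of $A$, the derivative $p'(t)=\vartheta AP_t$ exists in $\ell^1$ and is continuous and bounded. Also $p(t)\mathbf e=1$ and $p'(t)\mathbf e=0$.

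Eliminating $a(z)$ from (2.14) gives
$$zD(z)\big(I-F(s)\big)=\big(\Xi(z)-\xi(0)\big)\,\vartheta(sI-A)F(s).$$
Here $\|F(s)\|\le\beta(s)<1$, and $\sum_{j\ge1}F(s)^j=\int e^{-st}P_t\,U(dt)$. With (2.16) we obtain
$$\lambda z\,\Xi(z)\,\vartheta=\big(\Xi(z)-\xi(0)\big)\int e^{-st}\big(sp(t)-p'(t)\big)\,U(dt).$$
Summing the coordinates gives $\lambda z\,\Xi(z)=(\Xi(z)-\xi(0))\,s\int e^{-st}U(dt)$. Substitute this on the left, and cancel the factor $\Xi(z)-\xi(0)$, which is positive for $z>0$. The result is
$$s\int e^{-st}\big(p(t)-\vartheta\big)\,U(dt)=\int e^{-st}p'(t)\,U(dt),\qquad 0<s<\lambda .$$
Both integrals converge absolutely for every $s>0$. By uniqueness of Laplace transforms, in each coordinate,
$$\big(p(t)-\vartheta\big)\,U(dt)=g(t)\,dt,\qquad\text{where}\quad g(t)=\int_{(0,t]}p'(y)\,U(dy). \tag{2.17}$$

*Case 1: $p(t)\ne\vartheta$ for all $t>0$.* Each $t>0$ lies in an open interval on which some coordinate $p_k-\vartheta_k$ has no zero. On that interval, (2.17) shows that $U$ has the density $u=g_k/(p_k-\vartheta_k)$. Consequently $g_k$ is locally absolutely continuous there, with $g_k'=p_k'u$ almost everywhere. Then $u$ is locally absolutely continuous as well, and
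$$u'=\frac{g_k'-p_k'u}{p_k-\vartheta_k}=0\qquad\text{almost everywhere.}$$
So $U$ has a locally constant density on $(0,\infty)$, and hence a constant density $\gamma>0$. This means $\beta(s)/(1-\beta(s))=\gamma/s$, that is, $\beta(s)=\gamma/(\gamma+s)$. Thus $B$ is exponential.

*Case 2: $p(t_0)=\vartheta$ for some $t_0>0$.* Then $\vartheta$ is stationary for the stochastic matrix $P_{t_0}$, so it is carried by closed communicating classes of $P_{t_0}$. Whether $P_t(k,m)$ is positive does not depend on $t>0$. Hence these classes are closed for every $P_t$.

The vector $\vartheta P_t$ is therefore stationary for $P_{t_0}$ and gives each class the same mass as $\vartheta$ does. A class carries at most one stationary distribution, so $\vartheta P_t=\vartheta$ for all $t$.

**Step 4: Conclusion.** In Case 1, Remark 2.4 and (ii) show that $(X,L)$ and $Y$ are conditionally independent given $Y\in K_W$.

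In Case 2 we have $\vartheta A=0$, so $\vartheta R^*=\vartheta$ by (2.16). Every $a_n$ is then a multiple of $\vartheta$. By (2.11), so is every $\pi_n((x,\infty))$, and the same conditional independence follows.

Finally, return to the original vectors on $K$, and extend $\vartheta$ by zero. In both cases Lemma 4.2(b) and (2.16) give
$$\pi_n=\xi(n)\,w\big(\vartheta+(\vartheta V+\lambda\vartheta R)N\big),\qquad n\ge0,$$
where $N=N_n$ does not depend on $n$. So $X$ and $Y$ are independent, and $\pi$ has strong product form. $\square$

**Corollary 2.9.** *In the setting of Theorem 2.8, let $K$ be finite, and suppose that some working state is transient for the $V$-chain. Then $Z$ is ergodic with product form if and only if $\rho<1$ and $B$ is exponential.*

*Proof.* Since $K$ is finite, (2.10) has a stochastic solution. This gives sufficiency.

Conversely, the vector $\theta$ in (iii) is the stationary law of $Y$, so it is strictly positive. Every nonnegative solution of $\eta V=0$ vanishes on the transient states. Hence $\theta$ is not balanced, and $B$ must be exponential. $\square$

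With state dependent rates, independence can occur although the conditions of Theorem 2.3 fail.

**Example 2.10.** Let $K=K_W=\{1,2\}$ and
$$V=\begin{pmatrix}-10&10\\0&0\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$
A request has type $j\in\{1,2\}$ with probability $\alpha_j$, and is then exponential with parameter $\gamma_j$. Take $(\alpha_1,\alpha_2)=(\frac23,\frac13)$ and $(\gamma_1,\gamma_2)=(37,1)$. Let
$$\lambda(0)=1,\qquad \lambda(1)=\tfrac32,\quad\mu(1)=\tfrac12,\qquad \lambda(n)=2,\quad \mu(n)=1\quad(n\ge2).$$
The queue is ergodic because $2b=26/37<1$. Every busy period ends in $(0,0,1)$, so $Z$ is ergodic too. We claim that $\pi_n=\xi(n)\,(\frac1{11},\frac{10}{11})$ for all $n$.

For $n=0$ this follows from (2.1) and (2.2). For $n\ge1$, let $u_n(j)$ be the stationary probability that $X=n$ and the request in service has type $j$. Let $y_n(j)$ be the probability that in addition $Y=1$. Put $u_0(j)=\alpha_j\xi(0)$ and $y_0(j)=u_0(j)/11$. Using (2.1), the balance equations of the chain with types are
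$$\begin{aligned}
\big(\lambda(n)+\mu(n)\gamma_j\big)u_n(j)&=\lambda(n-1)u_{n-1}(j)+\alpha_j\lambda(n)\xi(n),\\
\big(\lambda(n)+10+\mu(n)\gamma_j\big)y_n(j)&=\lambda(n-1)y_{n-1}(j)+\alpha_j\lambda(n)\xi(n).
\end{aligned}$$
So $\varepsilon_n=11y_n-u_n$ satisfies $\varepsilon_0=0$ and
$$\big(\lambda(n)+10+\mu(n)\gamma_j\big)\varepsilon_n(j)=\lambda(n-1)\varepsilon_{n-1}(j)+10\big(\alpha_j\lambda(n)\xi(n)-u_n(j)\big).$$

We show by induction that $\varepsilon_n=\frac5{18}\xi(n)\,(1,-1)$ for $n\ge1$. For $n=1$ the equations for $u_1$ give $u_1=\xi(1)(\frac16,\frac56)$. Then $30\varepsilon_1(1)=\frac{25}3\xi(1)$ and $12\varepsilon_1(2)=-\frac{10}3\xi(1)$, as required.

For $n\ge2$, equation (2.1) reads
$$\lambda(n-1)\xi(n-1)=37u_n(1)+u_n(2)=\xi(n)+36u_n(1)=37\xi(n)-36u_n(2).$$
The induction hypothesis now gives
$$\begin{aligned}
49\,\varepsilon_n(1)&=\tfrac5{18}\big(\xi(n)+36u_n(1)\big)+10\big(\tfrac43\xi(n)-u_n(1)\big)=\tfrac{245}{18}\xi(n),\\
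13\,\varepsilon_n(2)&=-\tfrac5{18}\big(37\xi(n)-36u_n(2)\big)+10\big(\tfrac23\xi(n)-u_n(2)\big)=-\tfrac{65}{18}\xi(n).
\end{aligned}$$
This completes the induction. Summing over $j$ gives $11\pi(n,1)=\xi(n)$, which proves the claim.

Thus $X$ and $Y$ are independent. However, $\theta=(\frac1{11},\frac{10}{11})$ is not balanced, and $\theta\tilde Q(n)\ne0$ for all $n\ge1$.

**Remark 2.11.** For non-exponential service with state dependent rates, we have characterized only the strong product form. We do not know whether Theorem 2.8, with $C<\infty$ in place of $\rho<1$, extends to a constant arrival rate and arbitrary speeds $\mu(n)$.

## 3 Applications

In this section $\lambda$ and $\mu$ are constant, $\rho<1$, and $B$ is arbitrary. The three environments are taken from [KD13, Section 3]. They are finite, and the resulting processes are irreducible and non-explosive. For exponential $B$ each model has product form, so only non-exponential $B$ needs an argument.

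### 3.1 Inventory models

Let $Y$ be the stock on hand, with $K_B=\{0\}$ and $R(k,k-1)=1$ for $k\ge1$. From each state $k\le r$ a replenishment occurs at rate $\nu>0$. Under the $(r,S)$ policy it leads to $S>r$. Under the $(r,Q)$ policy it leads to $k+Q$, where $Q>r$.

**Proposition 3.1.** *Under either policy, $Z$ is ergodic with product form if and only if $B$ is exponential or $r=0$. For $r=0$, writing $S=Q$ for the second policy,*
$$\pi(n,0)=\xi(n)\frac{\lambda}{\lambda+S\nu},\qquad \pi(n,k)=\xi(n)\frac{\nu}{\lambda+S\nu}\quad(1\le k\le S).$$

*Proof.* The $V$-chain only moves upwards. If $r\ge1$, the working state $1$ is therefore transient, and Corollary 2.9 applies.

If $r=0$, the displayed environment factor solves (2.10). The rows of $V$ indexed by $K_W$ vanish, so this solution is balanced by Remark 2.5. $\square$

### 3.2 Unreliable server with maintenance

The working states $0,\dots,M-1$ count the services since the last repair or maintenance. The blocking states are $b_m$ (maintenance) and $b_r$ (repair). A departure raises the counter by one, except that from $M-1$ it leads to $b_m$.

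In working state $k$ the server fails at rate $\nu_k\ge0$ and moves to $b_r$. At least one $\nu_k$ is positive. The states $b_m$ and $b_r$ lead to $0$ at the positive rates $\nu_m$ and $\nu_r$.

**Proposition 3.2.** *$Z$ is ergodic with product form if and only if $B$ is exponential or $\nu_1=\dots=\nu_{M-1}=0$.*

*Proof.* No $V$-transition leads into a working state $k\ge1$. If $\nu_k>0$, that state is transient, and Corollary 2.9 applies.

If $\nu_1=\dots=\nu_{M-1}=0$, then (2.10) is solved by the stochastic vector that is constant on $K_W$ and has
$$\theta(b_m)=\frac{\lambda}{\nu_m}\theta(0),\qquad \theta(b_r)=\frac{\nu_0}{\nu_r}\theta(0).$$
Replacing $\theta(b_m)$ by $0$ gives a vector $\eta$ as in Definition 2.2. $\square$

This balanced environment belongs to neither of the two special cases in Remark 2.5.

### 3.3 Tandem system with finite intermediate buffer

Departing customers join a second, exponential server with $M\ge0$ waiting places and service rates $\nu_k>0$. When the second station is full, the first is frozen. Thus
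$$K=\{0,\dots,M+1\},\qquad K_B=\{M+1\},\qquad R(k,k+1)=1\ \ (k\le M),\qquad v(k,k-1)=\nu_k\ \ (k\ge1).$$

**Proposition 3.3.** *$Z$ is ergodic with independent queue lengths at the two stations if and only if $B$ is exponential or $M=0$.*

*Proof.* For $M\ge1$, the working state $1$ is transient for the $V$-chain, and Corollary 2.9 applies. For $M=0$, the only working state has a zero row in $V$. The stochastic solution of (2.10) is then balanced. $\square$

## 4 Useful lemmata

**Lemma 4.1.** *If $Z$ is ergodic, then $\pi$ and the departure rates $d_n$ satisfy (2.2) and (2.3). Conversely, suppose that these equations hold for a probability measure $\pi$ and for vectors $d_n$ with finite nonnegative entries that vanish on $K_B$. Then $Z$ is ergodic with stationary distribution $\pi$.*

*Proof.* Put $q(n,k)=\lambda(n)1_{[k\in K_W]}-v_n(k,k)$, which is positive by irreducibility. Let $\mathbf P$ be the transition kernel of $Z$ observed just after its jumps.

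Let $J$ be a measure that is finite on each set $\{X=n,Y=k\}$, and start $Z$ according to $J$. Let $\pi^J$ be the expected occupation measure up to the first jump. Let $d^J_n(k)$ be the mass of those starts in $\{X=n,Y=k\}$ whose first jump is a departure.

Consider a start in $(n,x,k)$ with $n\ge1$ and $k\in K_W$, and write $q=q(n,k)$. The first jump is a departure with probability $e^{-qx/\mu(n)}$, and
$$\big(q-\mu(n)s\big)\int_0^{x/\mu(n)}e^{-qt}e^{-s(x-\mu(n)t)}\,dt=e^{-sx}-e^{-qx/\mu(n)} .$$
In every other state, $Z$ stays constant for a time with mean $1/q(n,k)$. Hence $(\pi,d)=(\pi^J,d^J)$ if and only if $q(0,k)\pi_0(k)=J(0,0,k)$ for all $k$ and
$$\big(q(n,k)-1_{[k\in K_W]}\mu(n)s\big)\hat\pi_n(s)(k)+d_n(k)=\int e^{-sx}J(n,dx,k),\qquad n\ge1,\ k\in K,\ s\ge0. \tag{4.1}$$
For the "if" part with $k\in K_W$, first set $s=q(n,k)/\mu(n)$ to identify $d_n(k)$. Then use uniqueness of Laplace transforms.

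Given $(\pi,d)$, define its inflow measure by
$$\begin{aligned}
J_{\pi,d}(0,0,k)&=\sum_{m\ne k}\pi_0(m)v_0(m,k)+(d_1R_1)(k),\\
J_{\pi,d}(n,dx,k)&=\sum_{m\ne k}\pi(n,dx,m)v_n(m,k)+1_{[k\in K_W]}\lambda(n-1)\pi(n-1,dx,k)+(d_{n+1}R_{n+1})(k)B(dx).
\end{aligned}$$
In the second line $n\geq 1$, and $\pi(0,dx,k)$ stands for $\pi_0(k)B(dx)$. The dynamics give $J\mathbf P=J_{\pi^J,d^J}$. Equations (2.2) and (2.3) say exactly that $(\pi,d)=(\pi^J,d^J)$ for $J=J_{\pi,d}$.

Let $J_o$ count the expected visits of the jump chain, started in $o$, before its return to $o$.

If $Z$ is ergodic, then $J=J_o/\mathbb E_oT$ is $\mathbf P$-invariant and $(\pi^J,d^J)=(\pi,d)$. Its mass on $\{X=n,Y=k\}$ is $q(n,k)\pi(n,k)+d_n(k)$, where $d_0=0$. This is finite by (2.1). So $J=J\mathbf P=J_{\pi,d}$, which proves the first assertion.

Conversely, let $(\pi,d)$ solve the equations. Then $J=J_{\pi,d}$ is a nonzero invariant measure for $\mathbf P$, finite on each set $\{X=n,Y=k\}$. Since $o$ is accessible from every state, $J(\{o\})>0$. Iterating $J=J\mathbf P$ and splitting at the last visit to $o$ gives $J\ge J(\{o\})J_o$.

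By non-explosion, $\pi^{J_o}$ has total mass $\mathbb E_oT$. Hence $J(\{o\})\,\mathbb E_oT\le1$, so $Z$ is ergodic and $J_o$ is invariant. The nonnegative invariant measure $J-J(\{o\})J_o$ has no mass at $o$, so it vanishes by accessibility. Therefore $\pi$ is the normalization of $\pi^{J_o}$, which is the stationary distribution. $\square$

For $m,k\in K_B$, let $N_n(m,k)$ be the expected time that a $V_n$-chain started in $m$ spends in $k$ before it enters $K_W$. Set $N_n(m,k)=0$ if $m$ or $k$ lies in $K_W$. For exponential service, part (a) of the next lemma is [OKDK, Propositions 4.4 and 4.5].

**Lemma 4.2.** *Let $Z$ be ergodic, and put $w=\pi(Y\in K_W)$.*

*(a) We have $C<\infty$ and $\pi_0I_W\mathbf e=w\,\xi(0)$. For $n\ge1$ we have $\pi_n(dx)I_W\mathbf e=w\,\sigma_n(dx)$.*

*(b) For $n\ge1$,*
$$\pi_n(dx)=\pi_n(dx)I_W+\big(\pi_n(dx)I_WV_n+B(dx)\,d_{n+1}R_{n+1}\big)N_n .$$
*The corresponding identity for total masses holds for all $n\ge0$.*

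*Proof.* (a) Start in $o$ and delete the blocked periods. Then $(X,L)$ becomes the isolated queue, started empty. Its long-run time averages are given by $\pi(\,\cdot\mid Y\in K_W)$. The empty state has positive weight, so the cycles of the isolated queue have finite mean.

The proof of the first assertion of Lemma 4.1 uses only such cycles, so it applies to this queue. Together with (2.1), it shows that the time averages solve (2.6) up to a constant factor. The solution of (2.6) is unique, which proves (a).

(b) Each cycle of $Z$ begins and ends in a working state. A blocked period at level $n$ begins with a $V_n$-jump out of $K_W$ or with a departure from level $n+1$. The rate of such periods that begin in $m\in K_B$ with $L\in dx$ is the $m$-th entry of the vector in parentheses. During the period, $(X,L)$ is constant and $Y$ is a $V_n$-chain. Multiplying by $N_n(m,k)$ and summing over $m$ gives the formula. The same argument applies at level $0$. $\square$

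**Lemma 4.3.** *If $m_n=c_nB$ for some $n\ge1$, then $B$ is exponential.*

*Proof.* We use the following case of the theorem of Lau and Rao [LR]. Let $\omega$ be a finite measure on $[0,\infty)$ with a strictly positive density. If $f\ge0$ is locally integrable and $f(x)=\int f(x+y)\,\omega(dy)$ for all $x\ge0$, then $f(x)=c\,e^{\alpha x}$ almost everywhere, for some constants $c$ and $\alpha$.

Define finite measures by $\omega_0=\delta_0$ and
$$\omega_n=\big(\mu(n)^{-1}e^{-\kappa_ny}\,dy\big)*\big(\lambda(n-1)\omega_{n-1}+\lambda(n)c_n\delta_0\big).$$
For $n\ge1$, the measure $\omega_n$ has a strictly positive density. Induction in (2.5) gives
$$m_n((x,\infty))=\int\bar B(x+y)\,\omega_n(dy).$$
If $m_n=c_nB$, the quoted theorem applies with $f=\bar B$ and $\omega=\omega_n/c_n$. The function $\bar B$ is right continuous, equals $1$ at $0$, and tends to $0$. Hence $\bar B(x)=e^{\alpha x}$ with $\alpha<0$. $\square$

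**Lemma 4.4.** *Consider the ordinary $M/G/1$ queue with arrival rate $\lambda$, speed $1$ and $\rho=\lambda b<1$. The generating function $\Xi$ of its stationary queue length has no zero in $|z|\le1$. The power series of $1/\Xi$ has absolutely summable coefficients.*

*Proof.* Let $|z|\le1$ and write $s=\lambda(1-z)=x+iy$. Then $x\ge0$ and $|y|\le\lambda$. We claim that
$$e^{-x(t-1/\lambda)}\cos(yt)\ge1-\lambda t\qquad\text{for all }t\ge0. \tag{4.2}$$
We always have $\cos(yt)\ge1-|y|t\ge1-\lambda t$. If $\lambda t\le1$, the cosine is nonnegative and the exponential factor is at least $1$. If $\lambda t>1$, the factor lies in $(0,1]$, so the left side is at least $\min(0,\cos(yt))\ge1-\lambda t$. This proves (4.2).

Integrating (4.2) with respect to $B$ gives
$$\operatorname{Re}\beta(s)\ge e^{-x/\lambda}(1-\rho)>0 .$$
The Pollaczek–Khinchine formula states that
$$\Xi(z)\big(\beta(s)-z\big)=(1-\rho)(1-z)\beta(s),\qquad |z|\le1 .$$
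Its right side is nonzero for $z\ne1$, and $\Xi(1)=1$. So $\Xi$ has no zero in the closed disc.

Wiener's lemma [Ru, Theorem 18.21] says that the reciprocal of an absolutely convergent Fourier series without zeros again has an absolutely convergent Fourier series. Apply it to $\Xi$ on the unit circle. Since $1/\Xi$ is holomorphic in the disc and continuous on its closure, this Fourier series is its power series. $\square$
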